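# Constant-factor approximation of the minimum feedback arc set is nearly as hard as exact solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feedback arc set of a directed graph $G=(V,A)$ is a set of arcs that meets every directed cycle. We prove that, for every fixed $\rho$, satisfiability of a 3-CNF formula of size $m$ reduces in polynomial time to approximating the smallest such set within factor $\rho$, in a graph with $m(\log m)^{O(1)}$ vertices and maximum degree 3. Hence, for each $\gamma>0$, a constant-factor approximation can be computed in time $2^{|A|^{\gamma+o(1)}}$ if and only if an optimal solution of the unweighted problem can. If 3SAT has no $2^{O(m^{1-\varepsilon})}$ time algorithm for any $\varepsilon>0$, then no constant factor is attainable in time $2^{O(|V|^{1-\varepsilon})}$ for any $\varepsilon>0$.

*Keywords:* Hardness of approximation; Feedback arc set; Subexponential algorithms

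## 1. Introduction

Let $G=(V,A)$ be a directed graph with $n$ vertices. A permutation of $V$ makes each arc either *forward* or *backward*. The *minimum feedback arc set problem* asks for a permutation with the least number, or total weight, of backward arcs. We denote this minimum by $\mathrm{fas}(G)$. The *maximum acyclic subgraph problem* counts the forward arcs instead.

The maximization version has a trivial $1/2$ approximation, and a bound $d_{\max}$ on the vertex degrees raises the ratio to $1/2+\Omega(1/\sqrt{d_{\max}})$ [5,13]. Hassin and Rubinstein [13] pointed out that no constant ratio was known for the minimization version. Seymour's bound [21] later gave an $O(\log n\log\log n)$ approximation [8].

Guruswami, Manokaran and Raghavendra [12] showed that every constant ratio is NP-hard under the Unique Games Conjecture; see also Svensson [22]. The conjecture has now been proved [20], and the same hardness has been derived directly from 2-to-1 games [18].

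These results say little about how much time a constant ratio requires. The exact problem is solvable in time $2^n n^{O(1)}$ [6], and a 2-approximation is known in exponential time with a smaller base [4]. The reductions above enlarge the instance by a polynomial whose degree grows with the ratio. They therefore leave open whether some constant ratio is attainable in time, say, $2^{n^{0.01}}$. Reductions through unique games cannot be expected to settle this, since those games have subexponential algorithms [1]. Reductions of nearly linear size exclude certain small ratios, such as those below $7/6$, through vertex cover [3,14].

In this paper we give a reduction of nearly linear size for every constant ratio, with $d_{\max}\le3$ (Theorem 8). It follows, without any complexity assumption, that approximate and exact solution have the same exponent of running time (Corollary 9). Under the hypothesis that 3SAT needs time $2^{m^{1-o(1)}}$, neither bounded degree nor time $2^{n^{1-\varepsilon}}$ suffices for a constant ratio (Corollary 10). This hypothesis is weaker than the Exponential Time Hypothesis, which we do not use; compare [16].

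The closest work is [18]. Reading a monotone Boolean function from a permutation goes back to [22]. Doing so with Ramsey's theorem and minimax, and charging for pivotal labels, appear in [18]. Lipschitz functions of sums of small random increments are used for vertex cover in [19]. Both [18] and [19] use all tuples of a large fixed length from the starting game, which causes polynomial growth. We use only nested balls along a walk, in the spirit of graph powering [7] and of multilayered PCPs (see [15] for nearly linear ones). The new ingredient that makes this possible is Theorem 5.

## 2. Tools

A *game* is a bipartite multigraph with an alphabet $\Sigma$ and, for each edge, a set of allowed pairs of labels. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices.

**Lemma 1.** *For every $\delta>0$ there are $d$, $\Sigma$, and a polynomial algorithm that maps a 3-CNF formula of size $m$ to a $d$-regular game over $\Sigma$ with $m(\log m)^{O(1)}$ edges. The value is 1 if the formula is satisfiable and at most $\delta$ otherwise.*

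**Proof.** Except for regularity, this is Theorem 1.2 of Bafna, Minzer and Vyas [3]. Apply it with $\delta/2$, and regularize in the standard way.

Replace each vertex $u$ by copies $(u,e)$, one for each incident edge. On these copies take an auxiliary $d_0$-regular expander whose nontrivial normalized eigenvalues have absolute value at most $\lambda=\delta/(2\sqrt{|\Sigma|})$. Here $d_0$ depends only on $\lambda$. For each edge $e=uv$, join every expander neighbor of $(u,e)$ to every expander neighbor of $(v,e)$, with the constraint of $e$. The new game is $d_0^2$-regular, and value 1 is preserved.

Given a labeling of the copies, let $\mu_u$ be the distribution of labels on the copies of $u$. On average over $e$, the distribution on the neighbors of $(u,e)$ is within Euclidean distance $\lambda$ of $\mu_u$, hence within total variation $\delta/4$. Labeling each $u$ independently according to $\mu_u$ therefore loses at most $\delta/2$ in value. □

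Call a random sequence $T_1<\dots<T_r$ in $[N]=\{1,\dots,N\}$ *$\xi$-spread* if the laws of any two of its subsequences of equal length are within total variation $\xi$. The next lemma is the Ramsey and minimax argument also used in [18].

**Lemma 2.** *For all $r$ and $\xi>0$, a $\xi$-spread sequence of length $r$ exists in $[N]$ for some $N$.*

**Proof.** Consider a zero-sum game. The minimizer chooses an increasing sequence $T$. The maximizer chooses $I,I'\subseteq[r]$ of equal size and a 0–1 function $F$ on the $|I|$-subsets of $[N]$. The payoff is $F(T_I)-F(T_{I'})$.

Against a mixed strategy of the maximizer, the payoff has the form $\sum_{I,I'}(F_{I,I'}(T_I)-F_{I,I'}(T_{I'}))$, with at most $4^r$ functions valued in $[0,1]$. By Ramsey's theorem, if $N$ is large in terms of $r$ and $\xi$, there is a $T$ on whose subsets each of these functions varies by at most $\xi4^{-r}$. So the value of the game is at most $\xi$, and an optimal mixed strategy of the minimizer is $\xi$-spread. □

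In the rest of this section, $F$ is a Lipschitz function of finitely many independent variables $h_x$, each uniform on $[-1,1]$. The following is Austin's form [2] of Friedgut's theorem [10].

**Lemma 3.** *For every $\eta>0$ there is an $\ell=\ell(\eta)\ge1$ with the following property. If $\sum_x|\partial_xF|\le1$ almost everywhere, then there are a set $H$ of at most $\ell$ variables and a function $\psi$ of these variables with $E(F-\psi)^2\le\eta$.*

**Proof.** Substitute $h_x=2\Phi(\gamma_x)-1$, where the $\gamma_x$ are standard normal with distribution function $\Phi$. This preserves the bound on the derivatives. Working in the new variables, let $p_x=E|\partial_xF|$ and $H=\{x:p_x\ge\tau\}$, and let $\psi$ be the conditional expectation of $F$ given the variables in $H$. Then $|H|\le1/\tau$.

In the Hermite expansion of $F$, the terms of degree above $k$ have squared norm at most $E\sum_x(\partial_xF)^2/k\le1/k$. By hypercontractivity [17], the terms of degree at most $k$ that involve $x$ have squared norm at most $3^k\|\partial_xF\|_{4/3}^2\le3^kp_x^{3/2}$. Hence $E(F-\psi)^2\le1/k+3^k\sqrt\tau$. Choose $k$, and then $\tau$. □

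We also use two standard inequalities. If $E_Y$ denotes averaging over a set $Y$ of the variables, the Poincaré inequality gives

$$E(F-E_YF)^2\le E\sum_{y\in Y}(\partial_yF)^2. \tag{1}$$

If $\omega_1,\dots,\omega_M$ are independent, $M\ge2$, and the event $\mathcal E_a$ does not depend on $\omega_a$, the Loomis–Whitney inequality [9] gives

$$\Pr(\mathcal E_1\cap\dots\cap\mathcal E_M)\le\prod_{a=1}^M\Pr(\mathcal E_a)^{1/(M-1)}. \tag{2}$$

## 3. Inducing a label from a monotone function

A *selector* on a finite set $\Omega$ is a monotone function $\nu:2^\Omega\to\{0,1\}$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. For $f:\Omega\to\mathbb R$, let

$$\phi(f)=\min\{\theta:\nu(\{f\le\theta\})=1\}=\min_{P:\,\nu(P)=1}\ \max_{x\in P}f(x).$$

This is one of the values of $f$, and $|\phi(f)-\phi(f')|\le\|f-f'\|_\infty$. If $f$ is injective, its *pivot* is the point $x$ with $f(x)=\phi(f)$.

Call $B\subseteq\Omega$ *critical* for $f$ if, for some $\theta$,

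$$\nu(\{f\le\theta\}\cup B)=1\quad\text{and}\quad\nu(\{f\le\theta\}\setminus B)=0.$$

Two facts are immediate. Whether $B$ is critical does not depend on the values of $f$ on $B$. Every set that contains the pivot is critical, as $\theta=\phi(f)$ shows.

A *chain* is a sequence of finite nonempty sets and maps $\Omega=\Omega_0\to\Omega_1\to\dots\to\Omega_N$. Let $\pi_j:\Omega\to\Omega_j$ be the composed map. The following experiment is applied to a chain and a selector on $\Omega$. Its parameters are integers $M,K$, a number $s\in(0,1)$, and a $\xi$-spread sequence $T$ of length $r=2MK$ in $[N]$.

**Algorithm 4.**

1. Draw $T$. Call the nonempty fibers of $\pi_{T_r}$ *blocks*.
2. Split $[r]$ into consecutive groups $I_1,\dots,I_{2M}$ of size $K$. Draw $i_a\in I_a$ uniformly and independently. Let $S^-=\{T_{i_a}:a\le M\}$ and $S^+=\{T_{i_a}:a>M\}$.
3. Draw functions $g_j$ on $\Omega_j$ and $h^-,h^+$ on $\Omega$, with all values independent and uniform on $[-1,1]$. Set
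$$Z^\pm=\frac1{\sqrt M}\sum_{j\in S^\pm}g_j\circ\pi_j,\qquad f^\pm=Z^\pm+sh^\pm.$$
4. Output the pivot $X$ of $f^-$, and the block $Y$ that contains the points where $Z^+=\phi(Z^+)$.

Both outputs are well defined almost surely. Indeed, $f^-$ is injective, and $Z^+$ takes different values on different fibers of $\pi_{\min S^+}$.

Let $R_1$ be the number of critical singletons for $f^+$, and $R_2$ the number of critical blocks. The *cost* of $\nu$ is $E(R_1+R_2)$. A selector that tests membership of one fixed point has cost 2.

**Theorem 5.** *For every $C\ge1$ there are parameters for Algorithm 4 and a number $\delta>0$ such that $\Pr(X\in Y)\ge\delta$ for every chain and every selector of cost at most $C$.*

It is essential that $\delta$ does not depend on the sizes of the sets $\Omega_j$.

**Proof.** Let $s=1/(300C)$ and $\varepsilon=s^2/40$. Choose $M\ge2$ so large that $2C/(s\sqrt M)\le\varepsilon$, and that

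$$\Pr(|Z^+(x)-\theta|\le9s)\le18s\quad\text{for all }x,\theta. \tag{3}$$

This is possible by the central limit theorem, since the normal density of variance $1/3$ is below $0.7$. The law of $Z^+(x)$ is unchanged by conditioning on $T$ and $S^+$.

Let $\ell=\ell(\varepsilon/M^2)$ and $L=\ell(\ell/\varepsilon)^{M-1}$. Choose $K$ and $\xi$ so that

$$M\sqrt{L(2/K+2\xi)}\le\varepsilon,\qquad \xi L/\varepsilon\le1/4,$$

and take $T$ and $N$ from Lemma 2.

For an $M$-set $S\subseteq[N]$, let $p_S\in\mathbb R^\Omega$ be the law of the pivot of $M^{-1/2}\sum_{j\in S}g_j\circ\pi_j+sh^+$. Let $p^\pm=E(p_{S^\pm}\mid T)$. Below we write $Z,f,h$ for $Z^+,f^+,h^+$.

*Step 1: there are sets $J_T$, depending only on $T$, with $|J_T|\le L$ and $E\,p^+(\Omega\setminus J_T)\le3\varepsilon$.*

Given $T$, the function $Z$ is determined by $M$ independent objects $\omega_1,\dots,\omega_M$, each consisting of an element $j$ of $S^+$ and the function $g_j$. Let $Z^a$ be $Z$ with its $a$th summand omitted.

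Apply Lemma 3 to $h\mapsto\phi(Z^a+sh)$. We obtain a set $H_a$ of size at most $\ell$, and a function $\psi_a$ of $h|_{H_a}$, with mean square error at most $\varepsilon/M^2$. The set $H_a$ does not depend on $\omega_a$. By Markov's inequality and a union bound, except with probability $\varepsilon$ all $M$ errors are at most $M^{-1/2}$. In that case

$$|\phi(f)-\psi_a|\le2M^{-1/2}\quad\text{for all }a. \tag{4}$$

Fix $T$ and the $\omega_a$. Consider a point $x\notin\bigcap_aH_a$, and fix an $a$ with $x\notin H_a$. If $x$ is the pivot and (4) holds, then $\{x\}$ is critical and $|f(x)-\psi_a|\le2M^{-1/2}$. Neither the criticality of $\{x\}$ nor $\psi_a$ depends on $h(x)$, and $f(x)$ is uniform on an interval of length $2s$. So this event has probability at most $2/(s\sqrt M)$ times the probability that $\{x\}$ is critical. Summing over $x$ and averaging,

$$\Pr\Big(\text{pivot of }f\notin\bigcap_aH_a\Big)\le\varepsilon+\frac{2E R_1}{s\sqrt M}\le2\varepsilon.$$

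Now let $\kappa_x=\frac1M\sum_a\Pr(x\in H_a\mid T)$, so that $\sum_x\kappa_x\le\ell$. By (2) and the inequality of the means,

$$\Pr\Big(x\in\bigcap_aH_a\,\Big|\,T\Big)\le\kappa_x^{M/(M-1)}.$$

Let $J_T=\{x:\kappa_x\ge(\varepsilon/\ell)^{M-1}\}$. Then $|J_T|\le L$, and the displayed probabilities sum to at most $\varepsilon$ over $x\notin J_T$. This proves Step 1.

*Step 2: the set $J=\{x:p^-(x)\ge\varepsilon/L\}$ satisfies $E\,p^+(\Omega\setminus J)\le5\varepsilon$.*

We pass from the groups $I_1,\dots,I_M$ to the groups $I_{M+1},\dots,I_{2M}$ in $M$ moves. For $a=M,M-1,\dots,1$ in turn, replace $I_a$ by $I_{M+a}$. During this move the other groups in use are $I_1,\dots,I_{a-1}$ and $I_{M+a+1},\dots,I_{2M}$. None of them lies between $I_a$ and $I_{M+a}$.

Fix one index from each of these other groups, forming a set $I$. For $i\in I_a\cup I_{M+a}$, let $u_i=p_{T_{I\cup\{i\}}}$. For all $i\ne i'$, the inner product $\langle u_i,u_{i'}\rangle$ is one and the same $[0,1]$-valued function of the subsequence $T_{I\cup\{i,i'\}}$. Since $T$ is $\xi$-spread, the expectations of these inner products all lie in an interval $[\lambda,\lambda+\xi]$ with $\lambda\ge0$. Therefore

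$$E\Big\|\frac1K\sum_{i\in I_a}u_i-\frac1K\sum_{i\in I_{M+a}}u_i\Big\|_2^2\le\frac{2K+2K(K-1)(\lambda+\xi)-2K^2\lambda}{K^2}\le\frac2K+2\xi.$$

Averaging over $I$ and adding the $M$ moves gives $E\|p^+-p^-\|_2\le\varepsilon/\sqrt L$. The claim follows from Step 1 and

$$p^+(\Omega\setminus J)\le p^+(\Omega\setminus J_T)+p^-(J_T\setminus J)+\sqrt L\,\|p^+-p^-\|_2,$$

in which the middle term is at most $\varepsilon$.

*Step 3: with probability at least $3/4$, any two points of $J$ in the same block have the same image under $\pi_{T_{MK+1}}$.*

The set $J$ has at most $L/\varepsilon$ points and is determined by $T_1,\dots,T_{MK}$. The subsequences $(T_1,\dots,T_{MK},T_{MK+1})$ and $(T_1,\dots,T_{MK},T_r)$ have laws within total variation $\xi$. Hence the nonnegative integer

$$|\pi_{T_{MK+1}}(J)|-|\pi_{T_r}(J)|$$

has expectation at most $\xi L/\varepsilon\le1/4$. When it is zero, the stated property holds.

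*Step 4: the block $Y$ often meets $J$.*

By Steps 2 and 3 and Markov's inequality, with probability at least $1/2$ the pair $(T,S^+)$ has all three of the following properties:

- the property in Step 3;
- $p_{S^+}(\Omega\setminus J)\le40\varepsilon=s^2$;
- $E(R_2\mid T,S^+)\le8C$.

Fix such a pair, and let $\beta$ be the conditional probability that $Y$ meets $J$. We show that $\beta>s^2$.

First, $\phi(f)$ is not concentrated. For each block $B$ that meets $J$, choose $x_B\in B\cap J$. By the first property, $Z$ is constant on $B\cap J$. Fix a real $\theta$. If the pivot of $f$ lies in $B\cap J$ and $|\phi(f)-\theta|\le8s$, then $B$ is critical and $|Z(x_B)-\theta|\le9s$. These last two events are independent, because the values of $f$ outside $B$ use none of the variables that determine $Z(x_B)$. By (3),

$$\Pr(|\phi(f)-\theta|\le8s)\le s^2+8C\cdot18s<1/2. \tag{5}$$

Next, call a variable $g_j(y)$, with $j\in S^+$, *inner* if $y\in\pi_j(B)$ for a block $B$ that meets $J$. Call it *outer* otherwise. Let $F=\phi(Z)$. Almost everywhere, the gradient of $F$ has exactly $M$ nonzero entries, each equal to $M^{-1/2}$, and they belong to variables of the block $Y$. The same holds for the gradient of $\phi(f)$ with respect to the $g_j$, with the block of the pivot in place of $Y$. By (1),

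$$\|F-E_{\rm in}F\|_2\le\sqrt\beta,\qquad\|\phi(f)-E_{\rm out}\phi(f)\|_2\le s.$$

Since $|F-\phi(f)|\le s$, the second bound gives $\|F-E_{\rm out}F\|_2\le2s$. Now

$$F-EF=(F-E_{\rm in}F)+E_{\rm in}(F-E_{\rm out}F),$$

so $\|\phi(f)-EF\|_2\le\sqrt\beta+3s$. If $\beta\le s^2$, Chebyshev's inequality gives $\Pr(|\phi(f)-EF|\le8s)\ge3/4$, contradicting (5). Thus $\beta>s^2$.

Finally, given $T$, the point $X$ is independent of $(S^+,Y)$ and has law $p^-$. It equals any specified point of $J$ with probability at least $\varepsilon/L$. The theorem follows with $\delta=s^2\varepsilon/(2L)$. □

## 4. Inducing monotone functions from a permutation

Fix an integer $\rho\ge1$. Take the parameters and $\delta$ from Theorem 5 with $C=48\rho$. Then apply Lemma 1, with $\delta/5$, to the given formula. We first describe a system of Boolean conditions and then turn it into a directed graph.

For a vertex $v$ of the game and $N\le\varrho\le2N$, let $\Omega(v,\varrho)$ be the set of labelings of the ball of radius $\varrho$ about $v$ that satisfy all edges inside the ball. These sets have size at most a constant $q$. If one of them is empty, the formula is unsatisfiable and we output a fixed negative instance. Otherwise, introduce a Boolean *variable* $(v,\varrho,P)$ for every $P\subseteq\Omega(v,\varrho)$.

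Let $w$ be a walk of $N$ edges in the game, with vertices $v_0,\dots,v_N$. The number $W$ of such walks is $m(\log m)^{O(1)}$. The balls of radius $2N-j$ about $v_j$ decrease as $j$ grows, and each contains the whole walk. Under restriction of labelings, the sets $\Omega_j=\Omega(v_j,2N-j)$ therefore form a chain.

The *variables of $w$* are $(v_j,2N-j,P)$, abbreviated $[j,P]$. The *conditions of $w$* are:

- $[0,\emptyset]$ is false and $[0,\Omega_0]$ is true;
- $[0,P]\Rightarrow[0,P']$ whenever $P\subset P'$;
- $[j,P]\Rightarrow[0,\pi_j^{-1}(P)]$, and conversely, for all $j\ge1$ and $P\subseteq\Omega_j$.

When these hold, the values of the variables $[0,P]$ define a selector $\nu_w$.

A *test of $w$* is a pair $(\sigma,B)$, where $B\subseteq\Omega_0$ and $\sigma$ is a linear order of $\Omega_0$. Let $\emptyset=P_0\subset P_1\subset\dots\subset P_{|\Omega_0|}$ be the initial segments of $\sigma$. The test *fails* if, for some $i$, the variable $[0,P_i\cup B]$ is true and $[0,P_i\setminus B]$ is false. Its weight, defined through Algorithm 4, is

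$$\mu(\sigma,B)=\Pr(f^+\text{ induces }\sigma,\ |B|=1)+\Pr(f^+\text{ induces }\sigma,\ B\text{ is a block}).$$

If the conditions of $w$ hold, the failing tests have total weight equal to the cost of $\nu_w$. For every $x\in\Omega_0$, the tests with $x\in B$ have total weight 2.

Let $r'=3q+4$ and $\xi'=1/(12r'^3(N+1)2^q)$. By Lemma 2, take a $\xi'$-spread sequence $t=(t_1,\dots,t_{r'})$ in some $[N']$.

**Algorithm 6.**

1. Create *markers* $o_1,\dots,o_{N'}$. For each variable $y$ and all $1\le a<b\le N'$, create a vertex $(y,a,b)$. Execute Steps 2 and 3 for every walk $w$, using new copies of the arcs for each walk.
2. Add the following *hard* arcs, where $y,y'$ range over the variables of $w$.
   - (a) $o_c\to o_{c+1}$, for all $c<N'$.
   - (b) $(y,a,b)\to(y,a',b')$, if $a\le a'$, $b\le b'$ and $(a,b)\ne(a',b')$.
   - (c) $(y',a,b)\to(y,a',b')$, if $y\Rightarrow y'$ is a condition of $w$, $a<a'$ and $b<b'$.
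   - (d) $([0,\Omega_0],a,b)\to o_c\to([0,\emptyset],a,b)$, if $a<c<b$.
3. For each test $(\sigma,B)$ of $w$ and each possible value of $t$, create two vertices $z,z'$ and a *soft* arc $z\to z'$ of weight $\mu(\sigma,B)\Pr(t)$. For $0\le i\le|\Omega_0|$, add the hard arcs
$$([0,P_i\setminus B],t_1,t_{3i+4})\to z,\qquad z'\to([0,P_i\cup B],t_{3i+2},t_{r'}).$$
4. Give each hard arc weight $12\rho+1$. Round each soft weight up to a multiple of $1/Q$, where the integer constant $Q$ bounds the number of soft arcs of a walk. Output the resulting graph $D$.

Each walk contributes a bounded number of arcs of bounded weight. Up to isomorphism there are finitely many chains with sets of size at most $q$, so the rounded weights can be read from a fixed table. Thus $D$ has $O(W)$ arcs and is constructed in polynomial time.

**Theorem 7.** *If the formula is satisfiable, then $\mathrm{fas}(D)\le3W$. Otherwise, $\mathrm{fas}(D)>6\rho W$.*

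**Proof.** Suppose first that a labeling satisfies every edge of the game. Let $(v,\varrho,P)$ be true when the restriction of the labeling lies in $P$. All conditions then hold.

Place $o_c$ at position $c$. Place $(y,a,b)$ at position $a$ if $y$ is true and at position $b$ otherwise. Among the vertices $(y,a,b)$ at one position, break ties by increasing $a+b$. All arcs of Step 2 are now forward.

Consider a pair $z,z'$ of Step 3, and let $x\in\Omega_0$ be the restriction of the labeling. If $x\in B$, put $z'$ at the beginning and $z$ at the end. Of the arcs at this pair, only the soft arc is backward. If $x\notin B$, let $i\ge1$ be the least index with $x\in P_i$. The hard arcs into $z$ start at positions at most $t_{3i+1}$, and the hard arcs out of $z'$ end at positions at least $t_{3i+2}$. Put $z$ and then $z'$ strictly between these two positions, so that all their arcs are forward.

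The backward weight is at most 2 per walk before rounding, and at most 3 after rounding.

For the converse, let $\prec$ be a permutation with backward weight at most $6\rho W$. We show that the game has value at least $\delta/4$, so that the formula is satisfiable.

For each value of $t$, define an assignment by declaring $y$ true if $(y,t_1,t_3)\prec o_{t_2}$. At least half of the walks have backward weight at most $12\rho$. Fix such a walk $w$. All of its hard arcs are forward.

For a variable $y$ of $w$ and indices $i<j<l$, let $\mathcal E_y(i,j,l)$ be the event, over the choice of $t$, that $(y,t_i,t_l)\prec o_{t_j}$. Suppose that two increasing triples differ by 1 in a single index. By the arcs (a) and (b), one of the two events contains the other. Since $t$ is $\xi'$-spread, their probabilities differ by at most $\xi'$.

There are at most $3r'^3$ such pairs of triples, and they connect all triples. Also, $w$ has at most $(N+1)2^q$ variables. Hence, with probability at least $3/4$, each event $\mathcal E_y(i,j,l)$ occurs exactly when $y$ is true. In that case call $t$ *regular* for $w$.

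Let $t$ be regular. The arcs (d) show that $[0,\Omega_0]$ is true and $[0,\emptyset]$ is false. If $y\Rightarrow y'$ is a condition and $y$ is true, then

$$(y',t_1,t_4)\prec(y,t_2,t_5)\prec o_{t_3},$$

so $y'$ is true. Thus all conditions of $w$ hold. If a test fails at index $i$, its vertices for this value of $t$ satisfy

$$z'\prec([0,P_i\cup B],t_{3i+2},t_{r'})\prec o_{t_{3i+3}}\prec([0,P_i\setminus B],t_1,t_{3i+4})\prec z,$$

so its soft arc is backward. It follows that

$$E_t\big[\mathbf 1(t\text{ is regular})\cdot\mathrm{cost}(\nu_w)\big]\le12\rho.$$

Call $w$ *good* for $t$ if its conditions hold and $\mathrm{cost}(\nu_w)\le48\rho=C$. By Markov's inequality, our walk is good with probability at least $1/2$. We can therefore fix a value of $t$ for which at least a quarter of all walks are good.

Now choose a uniformly random walk and run Algorithm 4 on its chain. Let $j=T_{MK}$ and $j'=\min S^+$, so that $j<j'$. We define one label for $v_j$ and one for $v_{j+1}$. If a rule below is undefined, it returns an arbitrary label.

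- The first label is $X(v_j)$. It is computed from $\nu_w$ and $f^-$, and so uses only the part $v_0,\dots,v_j$ of the walk.
- For the second label, regard $Z^+$ as a function on $\Omega_{j'}$, where it is almost surely injective. Find the least $\theta$ for which $[j',\{Z^+\le\theta\}]$ is true, and the element of $\Omega_{j'}$ at which $Z^+=\theta$. Return the label that this element gives to $v_{j+1}$. This uses only the part $v_{j+1},\dots,v_N$ of the walk.

If the walk is good, then $\theta=\phi(Z^+)$, and the element just found is the restriction of a point of $Y$. All points of a block agree on the whole walk. So if $X\in Y$, the second label is $X(v_{j+1})$. Since $X$ satisfies the edge that the walk takes from $v_j$ to $v_{j+1}$, so do the two labels. By Theorem 5, this happens with probability at least $\delta/4$.

Condition on $T$ and on the side of the bipartition that contains $v_j$. By regularity of the game, this edge is uniformly distributed. Given the edge, the two parts of the walk are independent random walks from its two ends, and the two rules use independent randomness. The rules therefore define a randomized labeling of the two sides of the game. Its expected value, averaged over the conditioning, is at least $\delta/4$. □

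## 5. Bounded degree and running time

It remains to remove the weights and the large degrees. The degree of a vertex counts both entering and leaving arcs.

**Theorem 8.** *For every fixed $\rho\ge1$, a deterministic polynomial algorithm maps a 3-CNF formula of size $m$ to an integer $k\ge1$ and an unweighted simple directed graph $G$. The graph has no cycles of length 2, has $d_{\max}\le3$, and has $m(\log m)^{O(1)}$ vertices, where the exponent depends on $\rho$. If the formula is satisfiable then $\mathrm{fas}(G)\le k$, and otherwise $\mathrm{fas}(G)>\rho k$.*

**Proof.** We may assume that $\rho$ is an integer. Multiply the weights of $D$ by $Q$, and represent them by parallel arcs. The resulting graph $D'$ has $O(W)$ arcs. Discard its isolated vertices, and let $k=3QW$.

A *superconcentrator* is an acyclic graph with $p$ inputs and $p$ outputs in which any $i$ inputs are joined to any $i$ outputs by $i$ vertex-disjoint paths. One with $O(p)$ arcs can be constructed in polynomial time [11].

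Replace each vertex $v$ of $D'$ by a superconcentrator, with $p$ equal to the degree of $v$. Attach the entering arcs to distinct inputs and the leaving arcs to distinct outputs. Next, replace each vertex of degree above 3 by a binary tree collecting its entering arcs, joined by one arc to a binary tree distributing its leaving arcs. Call the resulting graph $G$, and call the part that replaces $v$ the *gadget* of $v$. The graph $G$ has $O(W)$ arcs.

Gadgets are acyclic, so $\mathrm{fas}(G)\le\mathrm{fas}(D')$. We claim that $\mathrm{fas}(D')\le2\,\mathrm{fas}(G)$.

Take an optimal permutation of $G$, and let $b_v$ count the backward arcs inside the gadget of $v$. Let $\theta_v$ be the $(b_v+1)$st largest position of a head of an arc entering the gadget, or $-\infty$ if there are at most $b_v$ such arcs. At most $b_v$ entering arcs have heads after $\theta_v$.

Also, at most $b_v$ leaving arcs have tails before $\theta_v$. Otherwise the gadget would contain $b_v+1$ disjoint paths from positions at least $\theta_v$ to positions before $\theta_v$, and each of them would contain a backward arc.

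Delete from $D'$ these at most $2b_v$ arcs for every $v$, together with the backward arcs between gadgets. Each remaining arc $(u,v)$ has $\theta_u<\theta_v$, which proves the claim.

Finally, subdivide every arc of $G$. This removes parallel arcs and cycles of length 2 without changing $\mathrm{fas}(G)$. The theorem follows from Theorem 7. □

**Corollary 9.** *For every $\gamma>0$ and $\rho\ge1$, the following statements about deterministic algorithms are equivalent.*

1. *3SAT on formulas of size $m$ can be decided in time $2^{m^{\gamma+o(1)}}$.*
2. *A minimum feedback arc set of an unweighted directed graph can be found in time $2^{|A|^{\gamma+o(1)}}$.*
3. *A $\rho$-approximation can be found in time $2^{n^{\gamma+o(1)}}$ in unweighted simple directed graphs with $d_{\max}\le3$.*

**Proof.** Assume (1). Give each non-isolated vertex a position of $O(\log|A|)$ bits. A circuit of size $|A|(\log|A|)^{O(1)}$ counts the arcs whose tail does not precede their head, and compares the count with a given bound. Convert this circuit to a 3-CNF formula. Polynomially many satisfiability tests then determine the optimum and, bit by bit, optimal positions. This gives (2).

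Statement (2) implies (3), because $|A|\le3n/2$ when $d_{\max}\le3$. Statement (3) implies (1) by Theorem 8. □

**Corollary 10.** *Assume that, for every $\varepsilon>0$, 3SAT cannot be decided deterministically in time $2^{O(m^{1-\varepsilon})}$. Then, for all $\rho\ge1$ and $\varepsilon>0$, no deterministic algorithm approximates $\mathrm{fas}(G)$ within factor $\rho$ in time $2^{O(n^{1-\varepsilon})}$, even when $d_{\max}\le3$.*

**Proof.** By Theorem 8, such an algorithm would decide 3SAT in time $2^{O(m^{1-\varepsilon/2})}$. □

**Remark 11.** Theorem 8 and Corollary 10 also hold for the minimum feedback vertex set. When $d_{\max}\le3$, each vertex has at most one entering arc or at most one leaving arc, so the two optima coincide.

**Remark 12.** The constants are very large, since Ramsey's theorem is applied twice, and we obtain no bound for a specified ratio that grows with $n$. The graphs are nearly acyclic in both cases of the reduction. The results therefore do not determine how much time is needed to exceed the ratio $1/2$ for the maximum acyclic subgraph problem.
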